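\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\ind}[4][]{#2 \perp_{#1} #3 \mid #4}

\begin{document}
\pagestyle{headings}

\title{\textbf{Conditional Independence in Information Algebras:\\
A Short Proof by Interpolation and the Limits of Uniqueness}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional independence in an idempotent, domain-free information algebra is described by an interpolation condition on the information order. This gives a short proof of results of \citet{kohlas18}: every set representation induces a quasi-separoid with the combination and extraction properties, and the representation by all non-null elements induces the greatest one. The equivalence of the two axiom systems compared in that paper is proved without any representation. Its further assertion, that all strongly order-generating sets induce the same relation, is false, as an algebra with five elements shows. We also close a gap in its embedding theorem by constructing an embedding that preserves joins of domains.
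\end{abstract}

\tableofcontents

\section{Introduction and Overview}

An information algebra has one operation that combines pieces of information and, for every domain, one that extracts the part concerning this domain \citep{kohlas03}. The axioms in \citet{kohlas17} refer to a given independence relation between domains. This relation is a \emph{quasi-separoid}, a weakening of the separoids of \citet{dawid01}, and it is tied to the operations by a \emph{combination property} and an \emph{extraction property}. \citet{kohlas18} starts instead from five axioms E1 to E5 that do not mention independence, and recovers the relation from representations by sets. The main result of that paper, reached in its Section~7.2, consists of four assertions.
\begin{description}
\item[A] E1 to E5 are equivalent to the idempotent, domain-free axioms of \citet{kohlas17}.
\item[B] Every information algebra $\Psi$ embeds into a set algebra. Every strongly order-generating set $X \subseteq \Psi$ induces a quasi-separoid $\perp_X$ with the two properties.
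\item[C] Every quasi-separoid with the two properties is contained in the one induced by $\Psi \setminus \{0\}$.
\item[D] The relation $\perp_X$ is the same for all $X$.
\end{description}
We prove A, B and C for all information algebras, with $\perp_X$ defined by the amalgamation condition used in that section. We do not prove the uniqueness assertion D, because \emph{it is false}. It is inferred there from B and C, which give only one of the two inclusions. What is unique is the greatest quasi-separoid with the two properties. It is induced by $\Psi\setminus\{0\}$, and also by the atoms or the maximal ideals whenever these form a representation.

The original proof first develops independence for partitions, verifies the two properties in set algebras, transports them to $\Psi$, and then treats C by a further computation. We work in $\Psi$ and call $x$ and $y$ independent given $z$ if any two comparable elements, supported by $x \vee z$ and by $y \vee z$, have an element supported by $z$ between them. The quasi-separoid axioms then hold by inspection. The definition gives a single identity, of which the combination property, the extraction property and the amalgamation needed for C are immediate consequences. Assertion A needs even less, since the least quasi-separoid already has the two properties.

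Several ingredients come from earlier work. The representation by up-sets and the amalgamating element used below are those of \citet{kohlas18}. For commuting extraction operators they also appear in \citet[Theorem~2.16 and Section~2.4]{ks21}. That the combination property follows from E1 to E5 and an extraction axiom is stated in \citet[Theorem~16]{kcz21}. As we recall them, later revisions of \citet{kohlas17} define independence by the equations $\epsilon_{x\vee z}\epsilon_{y\vee z}=\epsilon_{y\vee z}\epsilon_{x\vee z}=\epsilon_z$ and derive the quasi-separoid axioms and the two properties by computing with operators. We cite this from memory. These equations define the same relation as interpolation, so we claim no novelty for the relation itself. Interpolation goes back to \citet{craig57}, and it is a known description of commuting subalgebras of a Boolean algebra \citep{hs94,milovich16}. The forest used for the embedding is an instance of unravelling, familiar from the logic of distributed knowledge \citep{fhv92}.

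Section~\ref{sec:alg} gives the axioms and proves A. Section~\ref{sec:set} introduces representations. The main theorem, which contains C and the second half of B, is proved in Section~\ref{sec:ci}. Section~\ref{sec:limits} refutes D and proves the first half of B. The embedding needs a new construction, because the maps of \citet{kohlas18} do not in general preserve joins of domains. No result of the cited papers is assumed.

\section{Information Algebras} \label{sec:alg}

\subsection{Domain-free Algebras}

Let $(\Psi;\cdot,1,0)$ be a commutative idempotent semigroup with unit $1$ and null element $0 \neq 1$. Write $\phi \leq \psi$ if $\phi \cdot \psi = \psi$. In this order $\phi\cdot\psi$ is the supremum of $\phi$ and $\psi$, the unit is least and the null element is greatest. Let $D$ be a join-semilattice, whose elements are called domains. For each $x \in D$ let $\epsilon_x : \Psi \to \Psi$ be a map, and let $\Psi_x = \{\psi : \epsilon_x(\psi) = \psi\}$ be the set of elements \emph{supported} by $x$. This structure is an \emph{information algebra} if the following hold.
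\begin{description}
\item[E1] $\epsilon_x(0) = 0$.
\item[E2] $\epsilon_x(\psi) \leq \psi$.
\item[E3] $\epsilon_x(\epsilon_x(\phi) \cdot \psi) = \epsilon_x(\phi) \cdot \epsilon_x(\psi)$.
\item[E4] Every element of $\Psi$ lies in some $\Psi_x$.
\item[E5] $x \leq y$ implies $\Psi_x \subseteq \Psi_y$.
\end{description}
By E1 and E2 we have $\epsilon_x(1)=1$, and $\epsilon_x(\psi) = 0$ only for $\psi = 0$. By E3, $\Psi_x$ is closed under combination.

\begin{lemma} \label{le:basic}
In an information algebra,
\begin{enumerate}
\item $\epsilon_x(\psi)$ is the greatest element of $\Psi_x$ below $\psi$; in particular $\epsilon_x$ is monotone,
\item $x \leq y$ implies $\epsilon_x(\epsilon_y(\psi)) = \epsilon_x(\psi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) Taking the second factor in E3 to be $1$ shows that $\epsilon_x$ maps into $\Psi_x$. If $\theta \in \Psi_x$ and $\theta \leq \psi$, then $\epsilon_x(\psi) = \epsilon_x(\theta \cdot \psi) = \theta \cdot \epsilon_x(\psi) \geq \theta$.

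2.) By item 1 and E5, the same elements of $\Psi_x$ lie below $\psi$ and below $\epsilon_y(\psi)$.
\end{proof}

\subsection{Quasi-Separoids and the Equivalence of the Axioms}

A ternary relation $\perp'$ on $D$ is a \emph{quasi-separoid}, or \emph{q-separoid}, if
\begin{description}
\item[C1] $x \perp' y \mid y$,
\item[C2] $x \perp' y \mid z$ implies $y \perp' x \mid z$,
\item[C3] $x \perp' y \mid z$ and $w \leq y$ imply $x \perp' w \mid z$,
\item[C4] $x \perp' y \mid z$ implies $x \perp' y \vee z \mid z$.
\end{description}
It has the \emph{combination property}, respectively the \emph{extraction property}, if $x \perp' y \mid z$ implies, for all $\phi \in \Psi_x$ and $\psi \in \Psi_y$,
\begin{align}
\epsilon_z(\phi \cdot \psi) &= \epsilon_z(\phi) \cdot \epsilon_z(\psi), \label{eq:comb}\\
\text{respectively}\qquad \epsilon_y(\phi) &= \epsilon_y(\epsilon_z(\phi)). \label{eq:extr}
\end{align}
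A q-separoid with both properties will be called \emph{admissible}. Any q-separoid contained in an admissible one is admissible. Define
\[
\ind[0]{x}{y}{z} \quad\text{iff}\quad x \leq z \text{ or } y \leq z .
\]
This relation visibly satisfies C1 to C4. By C1, C2 and C3 it is contained in every q-separoid.

The idempotent, domain-free axioms of \citet{kohlas17} amount to E1, E2, E4 and E5 together with an admissible q-separoid. So assertion A is the following statement.

\begin{theorem} \label{th:equiv}
Assume E1, E2, E4 and E5. Then E3 holds if and only if $D$ carries an admissible q-separoid.
\end{theorem}

\begin{proof}
Given E3, the relation $\perp_0$ is admissible. Indeed, if $x\leq z$ or $y\leq z$, then $\phi$ or $\psi$ lies in $\Psi_z$, and (\ref{eq:comb}) is E3. Equation (\ref{eq:extr}) is trivial if $x \leq z$, and is Lemma~\ref{le:basic} if $y \leq z$.

Conversely, let $\perp'$ be admissible, and choose $w,y$ with $\phi \in \Psi_w$ and $\psi \in \Psi_y$. Applied to $w \perp' x \mid x$, the extraction property gives $\epsilon_x(\phi) \in \Psi_x$. Applied to $x \perp' y \mid x$ and the elements $\epsilon_x(\phi)$ and $\psi$, the combination property gives E3.
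\end{proof}

From now on $\Psi$ is an information algebra. Whenever a triple $x,y,z$ of domains is considered, we abbreviate
\[
a = x \vee z, \qquad b = y \vee z .
\]

\section{Information and Set Algebras} \label{sec:set}

\subsection{Representations}

An equivalence relation $\equiv_x$ on a set $U$ determines a partition $P_x$ and a saturation operator $\sigma_x(S) = \{u \in U : u \equiv_x u' \text{ for some } u' \in S\}$. Finer partitions count as greater, so the join of two partitions is their coarsest common refinement.

\begin{definition}
\emph{Representation:} A representation of $\Psi$ consists of a set $U$, equivalence relations $\equiv_x$ on $U$ such that $x\leq y$ implies $P_x \leq P_y$, and an injective map $f : \Psi \to 2^U$ with
\[
f(1) = U, \quad f(0) = \emptyset, \quad f(\phi \cdot \psi) = f(\phi) \cap f(\psi), \quad f(\epsilon_x(\psi)) = \sigma_x(f(\psi)).
\]
It is an \emph{embedding into a set algebra} if, in addition, $x \mapsto P_x$ is injective and $P_{x \vee y} = P_x \vee P_y$ for all $x,y$.
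\end{definition}

In a representation, $\phi \leq \psi$ is equivalent to $f(\psi) \subseteq f(\phi)$, and $\psi \in \Psi_x$ means that $f(\psi)$ is a union of blocks of $P_x$. The \emph{induced relation} is defined by amalgamation:
\begin{equation} \label{eq:amalg}
\ind[U]{x}{y}{z} \quad\text{iff}\quad \text{for all } u \equiv_z u' \text{ there is a } v \in U \text{ with } u \equiv_a v \equiv_b u'.
\end{equation}

\subsection{Order-Generating Sets}

For $\alpha,\beta\in\Psi$ write $\alpha \equiv_x \beta$ if $\epsilon_x(\alpha) = \epsilon_x(\beta)$. For $X \subseteq \Psi \setminus \{0\}$ put $f(\psi) = \{\alpha \in X : \psi \leq \alpha\}$.

\begin{definition}
\emph{Strongly Order-Generating Set:} The set $X$ is strongly order-generating if $\psi = \inf f(\psi)$ for all $\psi \neq 0$, and if, for $\alpha \in X$ and $\psi\in\Psi$ with $\epsilon_x(\psi) \leq \epsilon_x(\alpha)$, there is always a $\gamma \in f(\psi)$ with $\gamma \equiv_x \alpha$.
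\end{definition}

\begin{lemma} \label{le:rep}
\begin{enumerate}
\item Every strongly order-generating set, with these $\equiv_x$ and this $f$, is a representation.
\item The set $\Psi \setminus \{0\}$ is strongly order-generating.
\end{enumerate}
\end{lemma}

\begin{proof}
1.) The partitions increase with $x$ by Lemma~\ref{le:basic}. The map $f$ is injective, since $\psi = \inf f(\psi)$ holds for $\psi = 0$ too. Of the four equations only the last needs comment. An element $\alpha\in X$ lies in $f(\epsilon_x(\psi))$ iff $\epsilon_x(\psi) \leq \epsilon_x(\alpha)$. This inequality holds if $\alpha \equiv_x \gamma \geq \psi$ for some $\gamma\in X$, by monotonicity, and it yields such a $\gamma$ by definition.

2.) Each $\psi\neq 0$ is the least element of $f(\psi)$. If $\epsilon_x(\psi) \leq \epsilon_x(\alpha)$, then $\gamma = \epsilon_x(\alpha) \cdot \psi$ satisfies $\epsilon_x(\gamma) = \epsilon_x(\alpha) \neq 0$ by E3.
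\end{proof}

The relation induced by $\Psi \setminus \{0\}$ is denoted by $\perp_\Psi$.

\section{Conditional Independence} \label{sec:ci}

\subsection{The Main Theorem}

\begin{definition}
\emph{Independence by Interpolation:} We write $\ind{x}{y}{z}$ if, whenever $\phi \in \Psi_a$ and $\psi \in \Psi_b$ are comparable, some element of $\Psi_z$ lies between them.
\end{definition}

\begin{theorem} \label{th:main}
Let $\Psi$ be an information algebra.
\begin{enumerate}
\item The relation $\perp$ is an admissible q-separoid.
\item Every q-separoid with the extraction property is contained in $\perp$.
\item Every representation $U$, in particular every strongly order-generating set, induces a q-separoid $\perp_U$ that is contained in $\perp$, and is therefore admissible.
\item The relations $\perp_\Psi$ and $\perp$ coincide.
\end{enumerate}
\end{theorem}

\begin{proof}
Both $\perp$ and $\perp_U$ are defined by a condition on $a$, $b$ and $z$, which gives C4. Each condition holds when $b = z$, is symmetric in $a$ and $b$, and persists when $b$ is lowered to a domain between $z$ and $b$. This gives C1, C2 and C3.

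Now let $\ind{x}{y}{z}$, $\phi \in \Psi_a$ and $\psi \in \Psi_b$. Interpolating between $\epsilon_a(\psi)$ and $\psi$, we find $\theta \in \Psi_z$ with
$\epsilon_a(\psi) \leq \theta \leq \epsilon_z(\psi) \leq \epsilon_a(\psi)$,
where the last two inequalities come from Lemma~\ref{le:basic}. So $\epsilon_a(\psi) = \epsilon_z(\psi)$. By E3, and then by symmetry,
\begin{equation} \label{eq:key}
\epsilon_a(\phi \cdot \psi) = \phi \cdot \epsilon_z(\psi), \qquad \epsilon_b(\phi \cdot \psi) = \epsilon_z(\phi) \cdot \psi .
\end{equation}

1.) Apply $\epsilon_z$ to the first equation of (\ref{eq:key}) to get (\ref{eq:comb}). Put $\psi = 1$ in the second and apply $\epsilon_y$ to get (\ref{eq:extr}).

2.) Let $x \perp' y \mid z$ in such a q-separoid, so that $b \perp' a \mid z$ by C2 and C4. By symmetry it is enough to consider $\phi \in \Psi_a$ and $\psi \in \Psi_b$ with $\phi \leq \psi$. The extraction property gives
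$\phi \leq \epsilon_a(\psi) = \epsilon_a(\epsilon_z(\psi)) = \epsilon_z(\psi) \leq \psi$.

3.) Let $\ind[U]{x}{y}{z}$, and take $\phi \leq \psi$ as before. If $u \equiv_z u' \in f(\psi)$, choose $v$ with $u \equiv_a v \equiv_b u'$. Then $v \in f(\psi) \subseteq f(\phi)$ because $\psi\in\Psi_b$, and so $u \in f(\phi)$ because $\phi\in\Psi_a$. Thus $\sigma_z(f(\psi)) \subseteq f(\phi)$, that is, $\phi \leq \epsilon_z(\psi) \leq \psi$.

4.) One inclusion is item 3. For the other, let $\ind{x}{y}{z}$ and let $\alpha \equiv_z \beta$ be non-null. Put $\phi = \epsilon_a(\alpha)$ and $\psi = \epsilon_b(\beta)$. Then $\epsilon_z(\phi) = \epsilon_z(\psi)$ lies below both $\phi$ and $\psi$, so (\ref{eq:key}) says that $\alpha \equiv_a \phi \cdot \psi \equiv_b \beta$. In particular $\phi \cdot \psi \neq 0$.
\end{proof}

The admissible q-separoids are therefore exactly the q-separoids between $\perp_0$ and $\perp$. Equation (\ref{eq:key}) and the computation in item 2 also show that $\ind{x}{y}{z}$ is equivalent to the operator equations $\epsilon_a\epsilon_b = \epsilon_b\epsilon_a = \epsilon_z$ mentioned in the introduction.

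Besides (\ref{eq:amalg}), \citet{kohlas18} describes the induced relation by the partition condition $\ind{P_x}{P_y}{P_z}$. This says that any block of $P_x$ and any block of $P_y$ which meet the same block of $P_z$ intersect inside it. The two descriptions agree when joins are preserved. In general (\ref{eq:amalg}) implies the partition condition, so C holds under either reading. So do (\ref{eq:comb}) and (\ref{eq:extr}). Indeed, let $S$ and $T$ be unions of blocks of $P_x$ and of $P_y$. Under the partition condition, a block of $P_z$ meeting $S$ and $T$ meets $S\cap T$, which is (\ref{eq:comb}). In particular a block of $P_y$ that meets $\sigma_z(S)$ meets $S$, which is (\ref{eq:extr}). But the partition condition need not define a q-separoid on $D$, see Section~\ref{subsec:joins}. This is why we use (\ref{eq:amalg}).

\subsection{Atoms and Maximal Ideals}

Item 4 has an analogue for maximally informative points. An \emph{atom} is a maximal element of $\Psi \setminus \{0\}$, and $\Psi$ is \emph{atomic} if every non-null element lies below an atom. An \emph{ideal} is a nonempty down-set closed under combination; it is proper if it omits $0$. For ideals, write $I \equiv_x J$ if $I \cap \Psi_x = J \cap \Psi_x$. The following argument is modelled on Robinson's joint consistency theorem.

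\begin{theorem} \label{th:atoms}
Let $\ind{x}{y}{z}$. Then the condition in (\ref{eq:amalg}) holds in the set of maximal proper ideals of $\Psi$. If $\Psi$ is atomic, it holds in the set of atoms. Hence either set induces $\perp$ whenever it is a representation.
\end{theorem}

\begin{proof}
Let $I \equiv_z J$ be maximal proper ideals. For $\phi \in I \cap \Psi_a$ and $\psi \in J \cap \Psi_b$ we have $\epsilon_z(\psi) \in I$. By (\ref{eq:key}), $\epsilon_a(\phi \cdot \psi) \in I$, so $\phi \cdot \psi \neq 0$. These products therefore generate a proper ideal, which by Zorn's lemma lies in a maximal one, $K$. If $\theta \in \Psi_a \setminus I$, maximality of $I$ gives $\eta \in I$ with $\theta \cdot \eta = 0$. Then $\theta \cdot \epsilon_a(\eta) = 0$ by E3 and E1, and $\epsilon_a(\eta) \in K$, so $\theta \notin K$. Thus $K \equiv_a I$, and likewise $K \equiv_b J$.

Atoms $\alpha \equiv_z \beta$ generate maximal ideals $I \equiv_z J$. In this case $K$ can be chosen as the ideal generated by an atom above $\epsilon_a(\alpha) \cdot \epsilon_b(\beta)$. The last assertion follows from Theorem~\ref{th:main}; if the atoms form a representation with the map $f$ of Lemma~\ref{le:rep}, then $\Psi$ is atomic because $f$ is injective.
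\end{proof}

\section{The Limits of Uniqueness} \label{sec:limits}

\subsection{A Counterexample}

Both of our examples have the following form. Let $V$ be a finite set, and let $D$ be a family of subsets of $V$ that contains $V$ and is closed under intersection. Ordered by inclusion, $D$ is a lattice. Let $\Psi$ consist of all subsets of $V$, combined by union, and an additional null element $0$. The unit is the empty set. Put $\epsilon_x(A) = A \cap x$ and $\epsilon_x(0) = 0$. Then E1 to E5 are immediate, and distinct domains have distinct sets $\Psi_x$, as \citet{kohlas18} assumes.

If $x,y\in D$ are disjoint, then $\ind{x}{y}{\emptyset}$. For if elements of $\Psi_x$ and $\Psi_y$ are comparable, then the smaller is $1$ or the larger is $0$, and both $1$ and $0$ lie in $\Psi_\emptyset$.

\begin{theorem} \label{th:counter}
There is an information algebra with five elements and a strongly order-generating set $X$ such that $\perp_X$ differs from $\perp_\Psi$. Both representations are embeddings.
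\end{theorem}

\begin{proof}
Take $V = \{p,q\}$, $D = 2^V$ and
\[
X = \Psi \setminus \{0,1\} = \{\{p\},\{q\},\{p,q\}\}.
\]
The only non-null element outside $X$ is $1$, and $1 = \inf X$. Let $\alpha \in X$ and $\epsilon_x(\psi) \leq \epsilon_x(\alpha)$. If $\psi = 1$, take $\gamma = \alpha$. Otherwise take $\gamma = \epsilon_x(\alpha) \cdot \psi$, which is not $1$ because it lies above $\psi$, and is not $0$ because $\gamma \equiv_x \alpha$. So $X$ is strongly order-generating. In $X$, as in $\Psi\setminus\{0\}$, the four partitions are distinct, and joins are preserved because joins in $D$ are unions.

Let $x = \{p\}$ and $y = \{q\}$. Then $\ind[\Psi]{x}{y}{\emptyset}$ by Theorem~\ref{th:main}. The elements $\alpha = \{q\}$ and $\beta = \{p\}$ of $X$ satisfy $\alpha \equiv_\emptyset \beta$. But an element $\gamma$ with $\alpha \equiv_x \gamma \equiv_y \beta$ contains neither $p$ nor $q$, so $\gamma=1\notin X$. Hence $\ind[X]{x}{y}{\emptyset}$ fails.
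\end{proof}

This refutes D under both readings of the induced relation. It also refutes the third theorem in Section~7.2 of \citet{kohlas18}, which asserts amalgamation in every strongly order-generating set. Here $\Psi$ is a distributive lattice, extraction preserves meets, and $X$ is the set of meet-irreducible elements. So the claims made there for meet-irreducible elements and for prime ideals fail as well.

\subsection{Embeddings Preserving Joins} \label{subsec:joins}

The representation by $\Psi \setminus \{0\}$ need not be an embedding. Take $V = \{p,q,r\}$ and let $D$ consist of
\[
\emptyset, \quad x = \{p\}, \quad w = \{q\}, \quad y = \{q,r\}, \quad V .
\]
Then $x \vee w = V$. The elements $1$ and $\{r\}$ are equivalent for $x$ and for $w$, but not for $V$, so $P_{x \vee w} \neq P_x \vee P_w$. Moreover $\ind{P_x}{P_y}{P_w}$ holds while $\ind{P_{x \vee w}}{P_y}{P_w}$ fails, so the partition condition does not define a q-separoid on $D$.

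In fact no embedding of this algebra induces $\perp$. We have $\ind{x}{y}{\emptyset}$; suppose that $\ind[U]{x}{y}{\emptyset}$ in an embedding. Given $u \equiv_w u'$, there is then a $v$ with $u \equiv_x v \equiv_y u'$. Since $w \leq y$ we get $u \equiv_w v$, hence $u \equiv_V v$ by preservation of joins, hence $u \equiv_y u'$. So $P_w = P_y$, a contradiction.

Nevertheless an embedding always exists.

\begin{theorem} \label{th:embed}
Every information algebra has an embedding into a set algebra whose induced relation is $\perp_0$.
\end{theorem}

\begin{proof}
Let $U$ be the set of finite sequences $u = (\alpha_0,x_1,\alpha_1,\ldots,x_n,\alpha_n)$ with $n \geq 0$, $x_i\in D$, $\alpha_i \in \Psi \setminus \{0\}$ and $\alpha_{i-1} \equiv_{x_i} \alpha_i$. Put $e(u) = \alpha_n$. Join each $u$ to each of its extensions $(u,x,\beta)$ by an edge labelled $x$. This makes $U$ a forest. Let $u \equiv_x v$ if $u$ and $v$ are connected by a path, possibly empty, all of whose labels are $\geq x$. These are equivalence relations. Simple paths in a forest are unique, so $P_{x \vee y} = P_x \vee P_y$. The ends of an edge labelled $y$ are equivalent for $x$ exactly when $x \leq y$, and every label occurs, so $x \mapsto P_x$ is injective.

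The map $e$ is onto $\Psi \setminus \{0\}$, and $u \equiv_x v$ implies $e(u) \equiv_x e(v)$. Conversely, if $e(u) \equiv_x \beta$, then $u \equiv_x (u,x,\beta)$. So $S\mapsto e^{-1}(S)$ is injective, preserves the Boolean operations and commutes with saturation. Composed with the representation by $\Psi \setminus \{0\}$, it gives an embedding.

Suppose $\ind[U]{x}{y}{z}$, and apply (\ref{eq:amalg}) to the ends $u$, $u'$ of an edge labelled $z$. The resulting walk from $u$ through $v$ to $u'$ must use this edge. So $z \geq a$ or $z \geq b$, that is, $\ind[0]{x}{y}{z}$. The reverse inclusion holds because $\perp_U$ is a q-separoid.
\end{proof}

By Theorems~\ref{th:main} and~\ref{th:embed}, both the greatest and the least admissible q-separoid are induced by representations. Hence all representations of $\Psi$ induce the same relation if and only if $\perp$ equals $\perp_0$.

\section{Conclusion}

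The greatest admissible independence relation of an information algebra is interpolation between supported elements. It depends only on the information order and on the sets $\Psi_x$, and in this sense it is unique. Each set representation induces a q-separoid contained in it, and the representation by all non-null elements induces the relation itself. Other representations may lose independence statements, because amalgamation asks for a point that the chosen universe need not contain. An embedding that preserves joins of domains always exists, but for some algebras every such embedding loses independence statements.

\end{document}
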